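\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathcal{B}}
\newcommand{\gauss}{\mathcal{N}}
\newcommand{\cx}{\leq_{\mathrm{cx}}}
\DeclareMathOperator{\relu}{ReLU}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\capset}{cap}
\DeclareMathOperator{\core}{core}

\title{Certified Detection Can Be (Exponentially) Easier\\ Than Certified Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Tram\`er showed that detecting adversarial examples at distance $\epsilon$ is equivalent to classifying them at distance $\epsilon/2$. He also noticed that the best \emph{certified} defenses obey this law almost exactly. We ask whether they have to: does the equivalence survive if both models must be networks of comparable size, certified by the same verifier?

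For interval bound propagation it does, in both directions and in every norm, at the price of doubling the network. For linear relaxations it fails, even with multi-neuron constraints and branch-and-bound. For any two nondegenerate Gaussian classes, we determine the best certifiable $\ell_2$ radius for both tasks, up to an additive logarithmic term. For classifiers it is half the distance between the means. For detectors it is a one-sided Wasserstein distance, which also depends on the covariances.

As a consequence, on a simple task in $\R^n$ a detector with $2n$ neurons is certified at radius $\Theta(\sqrt n)$ by the standard linear relaxation, whereas a classifier of any depth needs $e^{\Omega(n)}$ neurons to be certified at any constant fraction of that radius. We also prove an exponential gap in the $\ell_\infty$ norm. All results are unconditional.
\end{abstract}

\section{Introduction}

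A defense against adversarial examples may try to label every perturbed input correctly, or it may settle for \emph{detecting} the perturbation and rejecting the input. \citet{tramer} proved that the second goal is hardly more modest than the first. A detector that is robust at distance $\epsilon$ yields a classifier with the same robust risk at distance $\epsilon/2$, and conversely.

His constructions search a ball exhaustively, so he regarded them as less informative for \emph{certified} defenses. Yet certified defenses turned out to fit the theorem best. The certified detector of \citet{sheik} reaches $37\%$ and $32\%$ on CIFAR-10 at $\ell_\infty$ radii $8/255$ and $16/255$. At half of these radii, the certified classifier of \citet{crownibp} reaches $39\%$ and $33\%$ \citep[Table~2]{tramer}.

To see what this agreement leaves unexplained, fix a verifier and imagine two results:
\begin{itemize}
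\item team A has a small ReLU \emph{classifier}, which the verifier certifies on $90\%$ of the data at radius $\epsilon/2$;
\item team B has a small ReLU \emph{detector}, which the same verifier certifies on $90\%$ of the data at radius $\epsilon$.
\end{itemize}

\emph{If team B succeeds, is team A's result within reach?}

We show that the answer depends on the verifier. For interval bound propagation (IBP), on which both CIFAR-10 defenses are built, the two results are equivalent. Either network can be rewritten as the other with twice as many neurons, and no certificate is lost (Theorem~\ref{thm:ibp}).

\emph{For verifiers based on linear relaxations, team A may need an exponentially larger network.}

Our main result says exactly when rejection helps such verifiers on Gaussian data (Theorems~\ref{thm:clf} and~\ref{thm:det}). Let the two classes have means $m_0,m_1$. Suppose for this paragraph that their coordinates are independent, with bounded standard deviations $s_{0,i}$ and $s_{1,i}$. For networks and verification proofs of polynomial size, the best certifiable $\ell_2$ radii are, up to an additive $O(\log n)$,
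\begin{align*}
\text{classification:}\quad& \tfrac12\|m_0-m_1\|_2,\\
\text{detection:}\quad& \Big(\|m_0-m_1\|_2^2+\min\Big\{\sum_i (s_{0,i}-s_{1,i})_+^2,\ \sum_i (s_{1,i}-s_{0,i})_+^2\Big\}\Big)^{1/2}.
\end{align*}
The factor two thus persists when one class is more spread out than the other in every direction. It breaks down when each class is the wider one in many directions. If the classes lie in two orthogonal subspaces, the certified detection radius is $\Theta(\sqrt n)$, while the best radius that the standard relaxation certifies for an $N$-neuron classifier is $\Theta(\sqrt{\log N})$ (Corollary~\ref{cor:gap}). Theorem~\ref{thm:linf} transfers the exponential gap to $\ell_\infty$.

Earlier work relates the two tasks by running a verifier at test time and rejecting when it fails \citep{wong}, or by thresholding a Lipschitz margin \citep{lipdet}. Both go from classifiers to detectors. Detectors have also been trained directly for certification \citep{sheik,bahar}. We know of no previous comparison of the network sizes that the two tasks require.

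The known barriers for convex relaxations show that a relaxation is loose on particular networks \citep{salman,mao,sdpcrown}, or cannot be exact for a particular function \citep{baader24}. They leave open that another network solves the same task certifiably, and with no limit on size one does \citep{baader20}. Our lower bounds hold for every network within a size budget.

The proofs connect certification to \emph{weak} optimal transport \citep{gozlan}, in which a point is moved only to the mean of a distribution. For linear verifiers, it plays the role that ordinary optimal transport plays for the true robust risk \citep{bhagoji}.

\section{Reductions and Separations Between Certified Classifiers and Detectors}

\subsection{Preliminaries}

Examples are points $x\in\R^n$ with one of $C$ labels. We write $\ball(x,r)$ for the closed ball in the attacker's norm, and $\|\cdot\|_*$ for the dual norm.

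A \emph{network} with input $z$ has neurons $h_j=\relu(a_j)$, for $j=1,\dots,N$. Each pre-activation $a_j$, and each output, is an affine form
\begin{equation}\label{eq:form}
a=\langle w,z\rangle+\textstyle\sum_i W_ih_i+b
\end{equation}
in the input and the neurons of earlier layers. A \emph{classifier} has outputs $f_c$ and predicts the label of the largest one. A \emph{detector} has outputs $g_c$. It predicts $c$ if $g_c$ is its only positive output, and rejects otherwise.

\begin{definition}[Certified risk]
A verifier certifies a classifier on $(x,y)$ at radius $r$ if it proves $f_c-f_y<0$ on $\ball(x,r)$ for each $c\neq y$. It certifies a detector if $g_y(x)>0$ and it proves $g_c\le0$ on $\ball(x,r)$ for each $c\ne y$. The certified risk is the probability that a random example is not certified.
\end{definition}

A certified detector labels $x$ correctly and gives no wrong label in the ball, which is the robustness notion of \citet{tramer}. We consider three verifiers, in increasing order of strength.

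\begin{definition}[IBP; \citealp{mirman,gowal}]
For a form~\eqref{eq:form} and $t\in\R$, define recursively
\begin{equation}\label{eq:ibp}
a^t(z)=\langle w,z\rangle+t\|w\|_*+\textstyle\sum_i\big(W_i^+h_i^{t}(z)-W_i^-h_i^{-t}(z)\big)+b,\qquad h_j^t=\relu(a_j^t),
\end{equation}
where $W_i^\pm=\max\{\pm W_i,0\}$. On $\ball(x,r)$, IBP bounds $a$ by the interval $[a^{-r}(x),a^{r}(x)]$.
\end{definition}

\begin{definition}[Triangle relaxation; \citealp{ehlers,salman}]
Start with the constraint $z\in\ball(x,r)$. Layer by layer, compute the range $[l_j,u_j]$ of each $a_j$ under the constraints so far. Then constrain $(a_j,h_j)$ to the convex hull of the graph of $\relu$ over $[l_j,u_j]$. Finally, bound the outputs, or their differences, under all constraints.
\end{definition}

This is the tightest relaxation of its kind, and it dominates IBP and CROWN \citep{crown}. Our $\ell_2$ lower bounds apply to a much stronger, idealized verifier. Along with the network, fix a set of $T$ \emph{tests}. These are Borel functions $\R^n\to\R$, and the set is closed under negation. A \emph{bound} is an inequality $a\le u$, for a test $a$ and a real number $u$.

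\begin{definition}[Derivation]\label{def:deriv}
A derivation for $\ball(x,r)$ is a rooted tree whose nodes carry sets of bounds, with none at the root. A finitely supported distribution $\pi$ on $\R^n$ is \emph{admissible} at a node if its mean lies in $\ball(x,r)$ and every point of its support satisfies the node's bounds. Children inherit their parent's bounds, and each internal node does one of the following:
\begin{itemize}
\item \emph{Bound:} its only child adds a bound $a\le u$ such that $\E_\pi a\le u$ for every admissible $\pi$.
\item \emph{Branch:} its two children add $a\le u$ and $-a\le-u$, for any test $a$ and any $u$.
\end{itemize}
The derivation proves an inequality if, at each leaf, every point satisfying the bounds satisfies that inequality. A verifier allowed $T$ tests, depth $M\geq1$ and $S$ leaves has \emph{budget}
\[
q=(2+\lfloor\log_2S\rfloor)\ln(4MT).
\]
\end{definition}

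Only the set of tests is independent of $x$. The tree and its thresholds may depend on $x$ arbitrarily. Since $T\ge2$, we always have $e^{-q}\le1/64$.

Averaging the input and the neuron values over an admissible $\pi$ gives a point that satisfies the input constraint. The point also satisfies \emph{every} convex constraint that holds for all executions obeying the current bounds. So the triangle relaxation is a special case, with the pre-activations and outputs as tests. For a binary classifier it has $S=1$ and $M,T\le2N+2$, which gives
\begin{equation}\label{eq:tri}
q\le4\ln(4N+4).
\end{equation}
The same argument covers multi-neuron relaxations that bound signed sums of $k$ pre-activations \citep{krelu,prima}, with $T=N^{O(k)}$. It also covers branch-and-bound on neurons or input coordinates \citep{bunel,betacrown}. Polynomial $T,M,S$ give $q=O(\log^2n)$. The definition does not cover verifiers that use the ball in other ways, such as semidefinite and Lipschitz certificates.

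\subsection{With Intervals, Certified Detection and Classification Are Equivalent}

\begin{theorem}[IBP preserves the factor two]\label{thm:ibp}
Fix any norm and any $\epsilon>0$.
\begin{enumerate}
\item[(a)] For each detector with $N$ neurons there is a classifier with $2N$ neurons that IBP certifies at radius $\epsilon/2$, on every example on which it certifies the detector at radius $\epsilon$.
\item[(b)] For each classifier with $N$ neurons there is a detector with $2N$ neurons that IBP certifies at radius $\epsilon$, on every example on which it certifies the classifier at radius $\epsilon/2$. If $C>2$, each output of this detector is a minimum of $C-1$ affine forms, which IBP evaluates endpoint by endpoint.
\end{enumerate}
With $r=\epsilon/2$, the new outputs are $f_c=g_c^{\,r}$ in (a), and $g_c=\min_{j\ne c}(f_c-f_j)^{-r}$ in (b).
\end{theorem}

It is well known that interval bounds are themselves computed by a network of twice the width. The proof runs IBP a second time, on that network, and finds that the two radii add. Negative radii act like the improper intervals of \citet{kaucher}.

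\begin{proof}
By~\eqref{eq:ibp}, the functions $h_j^{r},h_j^{-r}$ are the neurons of a network, and each $a^{\pm r}$ is an affine form of this network. We claim that for $t=\pm r$ and $s\ge0$, IBP on $\ball(x,s)$ bounds $a^t$ by
\begin{equation}\label{eq:add}
[a^{t-s}(x),\,a^{t+s}(x)].
\end{equation}
By induction, $h_i^t$ has upper bound $h_i^{t+s}(x)$ and $h_i^{-t}$ has lower bound $h_i^{-t-s}(x)$. The input term has upper bound $\langle w,x\rangle+s\|w\|_*$. Substituting these in~\eqref{eq:ibp} gives $a^{t+s}(x)$. The lower endpoint is symmetric.

(a) By~\eqref{eq:add} with $s=r$, the lower bound on $f_y$ is $g_y^0(x)=g_y(x)>0$. For $c\neq y$, the upper bound on $f_c$ is $g_c^{\epsilon}(x)\le0$. An IBP upper bound is the maximum of a form over the product of a ball and a box, so it is subadditive in the form. The upper bound on $f_c-f_y$ is therefore negative.

(b) Formula~\eqref{eq:ibp} gives $(-a)^t=-a^{-t}$. The classifier's certificate says that $(f_c-f_y)^r(x)<0$ for all $c\ne y$, so $g_y(x)>0$. By~\eqref{eq:add} with $t=-r$ and $s=2r$, the upper bound on $g_c$ is at most $(f_c-f_y)^r(x)<0$.
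\end{proof}

\subsection{With Linear Bounds, Certified Classifiers Only Separate the Means}

From now on there are two equally likely labels $0$ and $1$. The norm is $\ell_2$ until Theorem~\ref{thm:linf}.

We write $Y\cx\nu$ if $\E\phi(Y)\le\E_\nu\phi$ for all convex $\phi$. If $Y\sim\gauss(m,\Sigma')$ and $\Sigma'\preceq\Sigma$, then $Y\cx\gauss(m,\Sigma)$: add independent Gaussian noise and apply Jensen's inequality. More generally, \citet[Theorem~1.1]{vanhandel} proves the following for a universal constant $c$. If $Y$ is centered and $\Pr[|\langle v,Y\rangle|>t]\le2e^{-t^2/2}$ for all unit vectors $v$ and all $t\ge0$, then $Y\cx\gauss(0,c^2I)$. The next theorem therefore applies to all subgaussian classes.

\begin{theorem}[The certified classification radius]\label{thm:clf}
Suppose that an example $X_c$ of class $c$ satisfies $X_c\cx\gauss(m_c,\sigma^2I)$, for $c=0,1$.
\begin{enumerate}
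\item[(a)] Under derivations of budget $q$, every classifier has certified risk at least $0.49$ at every radius $r\ge\frac12\|m_0-m_1\|_2+4\sigma\sqrt q$.
\item[(b)] For $s\geq1$, a linear classifier has certified risk at most $e^{-s^2}$ at every radius $0\le r\le\frac12\|m_0-m_1\|_2-2\sigma s$, under all three verifiers.
\end{enumerate}
\end{theorem}

To exclude a set of inputs in one step, the verifier needs the ball to miss the \emph{convex hull} of that set. A set of non-negligible Gaussian measure may be far from the data, but its convex hull is not. So each bounding step removes very little Gaussian mass. Our first lemma makes this precise. Its treatment of branching adapts the Prover--Delayer argument of \citet{pudlak}.

\begin{lemma}[Some leaf survives]\label{lem:leaf}
Fix a verifier of budget $q$, a probability measure $\nu$ on $\R^n$, and a Borel set $Z_0$ with $\nu(Z_0)\ge1/2$. There is a family $\mathcal P$ of at most $e^q$ sets, each of measure at least $e^{-q}$, with the following property. If $\ball(x,r)$ meets $\conv P$ for all $P\in\mathcal P$, then every derivation for $\ball(x,r)$ has a leaf whose bounds all hold at some point of $Z_0$.
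\end{lemma}

\begin{proof}
Let $\theta=1/(2MT)$ and $k=\lfloor\log_2S\rfloor$. For a set $Z$ of positive measure and a test $a$, choose a quantile $t=t(Z,a)$ such that
\[
\nu(Z\cap\{a>t\})\le\theta\,\nu(Z)\le\nu(Z\cap\{a\ge t\}).
\]
Define two kinds of operations:
\[
\capset(Z,a)=Z\cap\{a\ge t(Z,a)\},\qquad \core(Z)=Z\cap\bigcap_a\{a\le t(Z,a)\}.
\]
A cap keeps at least a fraction $\theta$ of the measure, and the core keeps at least a fraction $1-1/(2M)$. Let $\mathcal P$ consist of the sets obtained from $Z_0$ by at most $M$ operations, at most $k+1$ of which are caps. Each has measure at least $\theta^{k+1}/4\ge e^{-q}$. A sequence of operations is specified by its length and by the positions and tests of its caps. Hence $|\mathcal P|\le(M+1)(MT+1)^{k+1}\le e^q$.

We walk down a derivation while maintaining a set $Z$, initially $Z_0$. At depth $i$, the invariant is that $Z$ results from $i$ operations, and that all its points satisfy the current bounds. Moreover, if $j$ of these operations were caps, the current subtree has at most $S/2^j$ leaves. In particular $j\le k$.
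\begin{itemize}
\item Suppose the node adds a bound $a\le u$. As $\capset(Z,a)\in\mathcal P$, some finitely supported distribution on this cap has its mean in the ball. That distribution is admissible, so $u\ge t(Z,a)$. We continue with $\core(Z)$.
\item Suppose the node branches. Negating $a$ and $u$ if necessary, assume that the child with $a\ge u$ has at most half of the leaves. If $t(Z,a)\ge u$, we enter that child with $\capset(Z,a)$. Otherwise we enter the child with $a\le u$, with $\core(Z)$.
\end{itemize}
In all cases the invariant is preserved. At the leaf, $Z\subseteq Z_0$ has positive measure and so is nonempty.
\end{proof}

We use Gaussian concentration in the following form \citep[Theorem~5.5]{blm}. If $\nu$ is Gaussian with covariance at most $\sigma^2I$ and $\phi$ is $1$-Lipschitz, then $\E_\nu e^{\lambda(\phi-\E_\nu\phi)}\le e^{\lambda^2\sigma^2/2}$ for all $\lambda\in\R$.

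\begin{lemma}[Convex hulls are close]\label{lem:hull}
Let $\nu$ be Gaussian with covariance at most $\sigma^2I$, let $Y\cx\nu$, and let $\nu(P)\ge e^{-q}$. Then for all $s\ge0$,
\[
\Pr\big[\dist(Y,\conv P)\ge\sigma(\sqrt{2q}+s)\big]\le e^{-s^2/2}.
\]
\end{lemma}

\begin{proof}
The function $\phi=\dist(\cdot,\conv P)$ is convex and $1$-Lipschitz. It vanishes on $P$, so its lower tail gives $e^{-q}\le\exp(-(\E_\nu\phi)^2/2\sigma^2)$. Thus $\E_\nu\phi\le\sigma\sqrt{2q}$. For $\lambda\geq0$ the function $e^{\lambda\phi}$ is convex, so
\[
\E e^{\lambda\phi(Y)}\le\E_\nu e^{\lambda\phi}\le\exp\big(\lambda\sigma\sqrt{2q}+\lambda^2\sigma^2/2\big).
\]
Apply Markov's inequality with $\lambda=s/\sigma$.
\end{proof}

Taking $s=2\sqrt q$ and a union bound over the family of Lemma~\ref{lem:leaf}, we get
\begin{equation}\label{eq:near}
\Pr\big[\dist(Y,\conv P)<4\sigma\sqrt q\ \text{ for all }P\in\mathcal P\big]\ge1-e^{-q}.
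\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:clf}]
(a) Let $\bar m=(m_0+m_1)/2$ and $\nu=\gauss(\bar m,\sigma^2I)$. By symmetry between the labels, assume that $Z_0=\{f_1\ge f_0\}$ has $\nu$-measure at least $1/2$. The vector $Y=X_0-m_0+\bar m$ satisfies $Y\cx\nu$ and is at distance $\frac12\|m_0-m_1\|_2$ from $X_0$. By~\eqref{eq:near}, with probability at least $63/64$ the ball $\ball(X_0,r)$ meets every $\conv P$. Lemma~\ref{lem:leaf} then shows that no derivation proves $f_1-f_0<0$. The risk is at least $63/128>0.49$.

(b) Use the hyperplane that bisects the means. All three verifiers are exact on linear functions. An example is uncertified only if it deviates from its mean by at least $2\sigma s$ towards the hyperplane. Since exponentials are convex, the Gaussian Chernoff bound applies, and this has probability at most $e^{-2s^2}$.
\end{proof}

\subsection{With Linear Bounds, Certified Detectors Also Separate Covariances}

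The last proof forces the classifier to give some label to half of a reference Gaussian, which may lie far from both classes. A detector can reject nearly all of that Gaussian. To bound detectors, we must use the classes themselves as reference measures, and this leads to a different radius.

For classes $\gauss(m_c,\Sigma_c)$ with $\Sigma_c\succ0$, define
\begin{equation}\label{eq:V}
\Delta_{01}=\max_{0\prec B\preceq I}\tr\big[(I-B)\Sigma_0-(B^{-1}-I)\Sigma_1\big],\qquad V_{01}=\sqrt{\|m_0-m_1\|_2^2+\Delta_{01}}.
\end{equation}
Define $V_{10}$ by exchanging the labels, and put $V=\min\{V_{01},V_{10}\}$.

The objective is concave in $B$. For diagonal covariances, averaging over coordinate sign changes shows that $B$ can be taken diagonal. Then $\Delta_{01}=\sum_i(s_{0,i}-s_{1,i})_+^2$, as in the introduction. Without the constraint $B\preceq I$, the quantity $V_{01}$ would be the $2$-Wasserstein distance \citep{olkin}. With it, $V_{01}^2$ is the barycentric transport cost of \citet{gozlan}, whose Gaussian case is studied by \citet{alfonsi}. We derive the facts that we need about it in Lemma~\ref{lem:kkt}.

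\begin{theorem}[The certified detection radius]\label{thm:det}
Let the classes be $\gauss(m_c,\Sigma_c)$ with $0\prec\Sigma_c\preceq\sigma^2I$.
\begin{enumerate}
\item[(a)] Under derivations of budget $q$, every detector has certified risk at least $1/4$ at every radius $\epsilon\ge V+6\sigma\sqrt q$.
\item[(b)] Let $s\ge1$ and $0\le\epsilon\le V-9\sigma s$. There is a detector with one hidden layer of $O\big(n^{3/2}\sqrt{s^2+\ln 2n}\big)$ neurons whose certified risk at radius $\epsilon$ is at most $3e^{-s^2}$. This holds under the triangle relaxation, and also under derivations with a single step.
\end{enumerate}
\end{theorem}

Both halves come from the maximizer $B$ in~\eqref{eq:V}. The map $B$ shrinks class $0$ until it is dominated by class $1$ in convex order, which defeats the verifier. The matrix $B^{-1}-I$ defines a convex region around class $1$, which serves as the detector.

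\begin{lemma}\label{lem:kkt}
The maximum in~\eqref{eq:V} is attained. A maximizer $B$ and the matrix $Q=B^{-1}-I\succeq0$ satisfy
\[
B\Sigma_0B\preceq\Sigma_1,\qquad Q\Sigma_1=(I-B)\Sigma_0B,\qquad \Delta_{01}=\tr[(I-B)\Sigma_0(I-B)]=\tr[Q\Sigma_1Q].
\]
\end{lemma}

\begin{proof}
The objective tends to $-\infty$ as $B$ becomes singular, so a maximizer exists. The gradient there is $\Gamma=B^{-1}\Sigma_1B^{-1}-\Sigma_0$. Every negative semidefinite direction is feasible, so $\Gamma\succeq0$. This is the first claim.

The direction $I-B$ is also feasible, so $\tr[(I-B)\Gamma]\le0$. Both factors are positive semidefinite, hence $(I-B)\Gamma=0$. Now multiply $\Sigma_1=B(\Sigma_0+\Gamma)B$ on the left by $Q$, and use $QB=BQ=I-B$. This gives the second claim, and then $Q\Sigma_1Q=(I-B)\Sigma_0(I-B)$. Finally,
\[
\Delta_{01}=\tr[(I-B)\Sigma_0]-\tr[(I-B)\Sigma_0B]=\tr[(I-B)\Sigma_0(I-B)].\qedhere
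\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(a)]
Assume $V=V_{01}$. Let $\nu=\gauss(m_1,\Sigma_1)$ and $Z_0=\{g_1>0\}$. If $\nu(Z_0)<1/2$, then half of class $1$ is uncertified and we are done. Otherwise Lemma~\ref{lem:leaf} applies.

For $X\sim\gauss(m_0,\Sigma_0)$, put $Y=m_1+B(X-m_0)$. Lemma~\ref{lem:kkt} gives $Y\cx\nu$ and $\E\|X-Y\|_2^2=V^2$. The distance $\|X-Y\|_2$ is a $1$-Lipschitz function of $X$, so it exceeds $V+2\sigma\sqrt q$ with probability at most $e^{-2q}$. Together with~\eqref{eq:near}, this shows that $\ball(X,\epsilon)$ meets every $\conv P$ with probability at least $1-2e^{-q}>1/2$. For such $X$, no derivation proves $g_1\le0$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:det}(b)]
We construct $g_1$; the output $g_0$ is obtained by exchanging the labels. Translate so that $m_1=0$, and write $\mu=m_0$ and $v=V_{01}$. Note that $v\ge\epsilon+9\sigma s$.

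\emph{Step 1: a convex score.} Let
\[
\phi(z)=z^\top Qz+2\langle\mu,z\rangle,\qquad \Phi(x)=\min_z\big\{\phi(z)+\|x-z\|_2^2\big\}.
\]
For $x=\mu+w$ the minimum is at $z^*=Bw$, and $\Phi(x)=w^\top(I-B)w+2\langle\mu,w\rangle+\|\mu\|_2^2$. Let $X_c$ be an example of class $c$, and put $\tau=\E\phi(X_1)=\tr[Q\Sigma_1]$. By~\eqref{eq:V}, $\E\Phi(X_0)=\tau+v^2$.

\emph{Step 2: concentration.} Up to additive constants, both $\phi(X_1)$ and $\Phi(X_0)$ have the form $\xi=G^\top AG+2\langle b,G\rangle$ with $G$ standard Gaussian. The matrices are $A=\Sigma_1^{1/2}Q\Sigma_1^{1/2}$ and $A=\Sigma_0^{1/2}(I-B)\Sigma_0^{1/2}$, respectively. The first has the same eigenvalues as $Q\Sigma_1=(I-B)\Sigma_0B$. So in both cases Lemma~\ref{lem:kkt} gives
\[
0\preceq A\preceq\sigma^2I,\qquad \tr[A^2]\le\sigma^2\Delta_{01},\qquad\|b\|_2\le\sigma\|\mu\|_2.
\]
Diagonalize $A$, with eigenvalues $\alpha_i$. For $|\lambda|\le1/(4\sigma^2)$,
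\[
\ln\E e^{\lambda(\xi-\E\xi)}=\sum_i\Big(-\lambda\alpha_i-\tfrac12\ln(1-2\lambda\alpha_i)+\frac{2\lambda^2b_i^2}{1-2\lambda\alpha_i}\Big)\le\lambda^2\sum_i(2\alpha_i^2+4b_i^2)\le4\lambda^2\sigma^2v^2.
\]
The choices $\lambda=\pm s/(2\sigma v)$ are allowed because $v\ge9\sigma s$. They yield
\begin{equation}\label{eq:tails}
\Pr[\phi(X_1)\ge\tau+4\sigma vs]\le e^{-s^2},\qquad\Pr[\Phi(X_0)\le\tau+v^2-4\sigma vs]\le e^{-s^2}.
\end{equation}

\emph{Step 3: the network.} Write $Q=\sum_i\kappa_ie_ie_i^\top$ with orthonormal $e_i$, and let $t_i(z)=\sqrt{\kappa_i}\langle e_i,z\rangle$. Then $z^\top Qz=\sum_it_i(z)^2$. Put $\eta=2\sigma/\sqrt n$, and let $R$ be $\sigma\sqrt{s^2+\ln2n}$ rounded up to a multiple of $\eta$. Define
\[
\psi(t)=\max_{p\in\eta\mathbb Z\cap[-R,R]}(2pt-p^2),\qquad \hat\phi(z)=\sum_i\psi(t_i(z))+2\langle\mu,z\rangle,\qquad g_1=\tau+4\sigma vs-\hat\phi.
\]
The function $\psi$ is an affine function plus a nonnegative combination of $2R/\eta$ ReLUs, which gives the stated size. Since $\psi(t)\le t^2$, we have $\hat\phi\le\phi$. By~\eqref{eq:tails}, $g_1(X_1)>0$ except with probability $e^{-s^2}$.

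\emph{Step 4: the certificate.} Let $x=\mu+w$ be drawn from class $0$. Each $t_i(z^*)=\frac{\sqrt{\kappa_i}}{1+\kappa_i}\langle e_i,w\rangle$ is a centered Gaussian with standard deviation at most $\sigma/2$. So all of them lie in $[-R,R]$ except with probability $e^{-s^2}$.

For any $p\in[-R,R]$, a convex combination of the tangents at the two adjacent grid points gives $\psi(t)\ge2pt-p^2-\eta^2/4$ for all $t$. Hence $\hat\phi\ge\ell-\sigma^2$, where $\ell$ is the tangent plane of $\phi$ at $z^*$. The convex function $\ell(z)+\|x-z\|_2^2$ has zero gradient at $z^*$, so its minimum is $\Phi(x)$. Using~\eqref{eq:tails}, except with total probability $2e^{-s^2}$, every $z\in\ball(x,\epsilon)$ satisfies
\[
\hat\phi(z)\ge\Phi(x)-\epsilon^2-\sigma^2\ge\tau+v^2-4\sigma vs-\epsilon^2-\sigma^2\ge\tau+4\sigma vs.
\]
The last inequality uses $\epsilon^2\le v(v-9\sigma s)$ and $\sigma^2\le\sigma vs$. Thus $g_1\le0$ on the ball.

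Both verifiers prove this. The triangle relaxation enforces $h_j\ge\relu(a_j)$, and $g_1$ has nonpositive weights on the $h_j$, so relaxing cannot increase $g_1$. In a derivation, $g_1\le0$ is a valid first step by Jensen's inequality, because $g_1$ is concave. Each example needs one acceptance and one such proof, so the risk is at most $3e^{-s^2}$.
\end{proof}

\subsection{Certified Detection Does Not Imply Certified Classification}

The gap is easiest to see on the \emph{two-subspace task}. Inputs are pairs $z=(z',z'')\in\R^d\times\R^d$. Class $0$ is $(G,0)$ and class $1$ is $(0,G)$, with $G\sim\gauss(0,I_d)$.

\begin{corollary}[An exponential gap in $\ell_2$]\label{cor:gap}
On the two-subspace task, under the triangle relaxation:
\begin{enumerate}
\item[(a)] A detector with $4d$ neurons has certified risk $e^{-\Omega(d)}$ at radius $\sqrt d/2$.
\item[(b)] Every classifier with $N$ neurons has certified risk at least $0.49$ at radius $8\sqrt{\ln(4N+4)}$.
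\item[(c)] For $k\le d$, a classifier with $2^k$ neurons has certified risk $e^{-\Omega(k)}$ at radius $\sqrt k/4$.
\end{enumerate}
Under general derivations, a classifier with certified risk below $0.49$ at radius $r$ needs budget $q>r^2/16$. If $r=\Omega(\sqrt d)$ and $T,M$ are polynomial in $d$, this requires $e^{\Omega(d/\log d)}$ leaves.
\end{corollary}

\begin{proof}
(a) Take $g_0=1-\|z''\|_1$ and $g_1=1-\|z'\|_1$, using $|t|=\relu(t)+\relu(-t)$. The correct output equals $1$ on every example. As in Step~4, the relaxation bounds the other output exactly. That output is at most $1-\|G\|_1+d/2$ on the ball. The function $\|G\|_1$ is $\sqrt d$-Lipschitz with mean $\sqrt{2/\pi}\,d>0.79d$, so concentration finishes the proof.

Part (b) and the final statement follow from Theorem~\ref{thm:clf}(a) and~\eqref{eq:tri}, with $m_0=m_1=0$ and $\sigma=1$.

(c) Let $r=\sqrt k/4$ and
\[
f_0-f_1=-1+\sum_{\zeta\in\{\pm1\}^k}\relu\Big(k^{-1/2}\sum_{i\le k}\zeta_iz'_i-r\Big).
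\]
On class $1$, IBP already proves that this equals $-1$. On class $0$, it proves positivity whenever $k^{-1/2}\sum_{i\le k}|G_i|>2r+1$. This fails with probability $e^{-\Omega(k)}$.
\end{proof}

An $\ell_\infty$ ball is described by $2n$ bounds, so the idealized verifier of Definition~\ref{def:deriv} is exact in that norm. For the triangle relaxation, however, the gap persists. We rotate the task and add irrelevant features with a very large range.

\begin{theorem}[An exponential gap in $\ell_\infty$]\label{thm:linf}
There is a universal constant $K_0$ such that for every $n=4d$ there is a detector with $n$ neurons with the following property. For all $N$ and $L$ there is a distribution on which, under the triangle relaxation:
\begin{enumerate}
\item[(a)] the detector has certified risk $e^{-\Omega(n)}$ at $\ell_\infty$ radius $1/4$;
\item[(b)] every classifier with at most $N$ neurons and $L$ hidden layers has certified risk at least $0.49$ at every $\ell_\infty$ radius $r\ge K_0\sqrt{8\ln(200(N+1))/n}$.
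\end{enumerate}
\end{theorem}

Taking $L=N$ covers all depths. So for a suitable distribution, matching the detector at radius $1/8$ takes $e^{\Omega(n)}$ neurons.

The idea is that a neuron which depends noticeably on the irrelevant features almost always has a fixed sign near the example. Any other neuron can be replaced by a chord of its triangle. This produces a feasible point of the relaxation whose sign does not depend on the label.

\begin{proof}
\emph{The distribution.} By the theorem of \citet{kashin}, there is a subspace $E\subset\R^n$ of dimension $n/2$ on which $\|w\|_1\ge\sqrt n\|w\|_2/K_0$. By duality, each $v\in E$ is the orthogonal projection of a vector of $\ell_\infty$ norm at most $K_0\|v\|_2/\sqrt n$. That vector has $\ell_2$ norm at most $K_0\|v\|_2$. Write inputs as $(v,\omega)$ in orthonormal coordinates for $E$ and $E^\perp$. Let $\gamma$ be the standard Gaussian measure on $E$, and set
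\[
\delta=\frac1{200(N+1)},\quad\rho=\sqrt{8\ln(1/\delta)},\quad R=2\sqrt n,\quad K=\big\lceil\max\{K_0\rho,\ 18nR/\delta^2\}\big\rceil.
\]
An example is $x=(v_x,\omega_x)$. Here $v_x$ and the label come from the two-subspace task, and $\omega_x$ is independent and uniform on $[0,K^{L+2})^{2d}$. The detector of Corollary~\ref{cor:gap}, applied to $v$, proves (a). Indeed, an $\ell_\infty$ perturbation of size $1/4$ moves $v$ by at most $\sqrt d/2$ in $\ell_2$.

\emph{The invariant.} Fix a classifier, and treat $f_0-f_1$ as the pre-activation of one more neuron, in layer $L+1$. For $0\le i\le L+1$, let $Q_i$ be the grid cube of side $\tau_i=K^{L+2-i}$ that contains $\omega_x$. Let $Q_i^+$ be its Euclidean $K$-neighborhood, which has diameter at most $D_i=3\sqrt n\,\tau_i$.

Let $Z_0\subset E$ be the centered ball of radius $R$, so that $\gamma(Z_0)\ge7/8$. At layer $i$ we will choose a convex set $Z_i\subseteq Z_{i-1}$ and an affine function $H_j$ for each neuron of the layer. We will also \emph{record} some convex subsets of $E$. These choices depend only on $Q_i$.

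Call $x$ \emph{near} if $\dist(v_x,P)<\rho$ for every recorded set $P$. By the choice of $E$ and $r$, a near $x$ has the following property:
\begin{equation}\label{eq:reach}
\ball(x,r)\text{ meets }P\times Q_i^+\text{ for every recorded $P$ and every $i$.}
\end{equation}
We maintain this invariant: if $x$ is near and $z\in\ball(x,r)\cap(Z_i\times Q_i^+)$, then $z$ and the values $h_j=H_j(z)$ are feasible for the relaxation of the first $i$ layers.

\emph{One layer.} Take a neuron of layer $i$. Substituting the earlier $H_j$ turns its pre-activation into an affine function $A(v,\omega)=\langle\alpha,v\rangle+\langle\beta,\omega\rangle+b$, determined by $Q_{i-1}$. If $A$ is constant, set $H=\relu(A)$. Otherwise there are two cases.
\begin{itemize}
\item \emph{Case 1: $\|\beta\|_2D_i>\delta\|\alpha\|_2$.} On $Z_0\times Q_i^+$, the function $A$ varies by at most $3R\|\beta\|_2D_i/\delta$. If it vanishes somewhere on this set, then $|A(0,\omega_x)|$ is at most that amount. Given $Q_{i-1}$, the vector $\omega_x$ is uniform on $Q_{i-1}$, and some coordinate of $\beta$ has magnitude at least $\|\beta\|_2/\sqrt n$. So this event has probability at most $18nR/(\delta K)\le\delta$. If it occurs, we abort.

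Otherwise $H=\relu(A)$ is affine on $Z_0\times Q_i^+$. It is feasible, since the invariant places $A(z)$ in the range computed for this neuron.

\item \emph{Case 2: $\|\beta\|_2D_i\le\delta\|\alpha\|_2$.} By homogeneity, assume $\|\alpha\|_2=1$. For some $b'$ determined by $Q_i$, we have $|A-\langle\alpha,v\rangle-b'|\le\delta$ whenever $\omega\in Q_i^+$. Choose $t^-,t^+$ so that
\[
Z_{i-1}\cap\{\langle\alpha,v\rangle\le t^-\}\quad\text{and}\quad Z_{i-1}\cap\{\langle\alpha,v\rangle\ge t^+\}
\]
both have $\gamma$-measure $\delta$, and record these two sets. By~\eqref{eq:reach} and the invariant, for near $x$ the range computed for this neuron contains $J=[b'+t^-+\delta,\ b'+t^+-\delta]$.

We require the points of $Z_i$ to satisfy $t^-+2\delta\le\langle\alpha,v\rangle\le t^+-2\delta$. This removes measure at most $2\delta+4\delta/\sqrt{2\pi}\le4\delta$, and it ensures $A\in J$ on $Z_i\times Q_i^+$. Let $H$ be the chord of $\relu$ over $J$, evaluated at $A$. The chord lies in the neuron's triangle, so $H$ is feasible.
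\end{itemize}
The set $Z_i$ is $Z_{i-1}$ subject to these requirements. Over all layers they remove measure at most $4\delta(N+1)=0.02$. So $\gamma(Z_i)>1/2$ throughout, the quantiles exist, and each $J$ has positive length. Finally, record $Z_{L+1}$.

\emph{The output.} Fix $\omega_x$ for which we never abort. For every near $x$, the computed range of $f_0-f_1$ contains a number whose sign depends only on $\omega_x$. In Case~2, take the midpoint of $J$. Otherwise, evaluate $A$ at the point given by~\eqref{eq:reach} for $P=Z_{L+1}$ and $i=L+1$. Hence one label, determined by $\omega_x$, is certified at no near $x$.

At most $2N+3$ sets are recorded, each of measure at least $\delta$. Given $\omega_x$ and either label, we have $v_x\cx\gamma$. By Lemma~\ref{lem:hull} with $q=\ln(1/\delta)$ and $s=\sqrt{2q}$, the example is near with probability at least $1-(2N+3)\delta\ge0.985$. We abort with probability at most $(N+1)\delta=0.005$. The risk is at least $\frac12\cdot0.985\cdot0.995>0.49$.
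\end{proof}

\section{What Does a Certified Detector Tell Us?}

\paragraph{With intervals, the two benchmarks are the same.}
Theorem~\ref{thm:ibp} gives a reason for the agreement that Tram\`er observed. Any gain in IBP-certified detection is a gain in IBP-certified classification at half the radius, and conversely. The conversion needs no data and no training. The verifier of \citet{sheik} treats its last layer more finely than plain IBP, so the theorem accounts for their numbers only up to this refinement.

\paragraph{With linear bounds, the classifier survives but its certificate does not.}
Let $U_c(x,r)$ be the triangle upper bound on $g_c$ over $\ball(x,r)$. These bounds are sound, and by induction over the layers they can only grow with the ball. If the detector is certified on $(x,y)$ at radius $\epsilon$, then every $\hat x\in\ball(x,\epsilon/2)$ and $c\ne y$ satisfy
\[
U_y(\hat x,\epsilon/2)\ \ge\ g_y(x)\ >\ 0\ \ge\ U_c(x,\epsilon)\ \ge\ U_c(\hat x,\epsilon/2).
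\]
So $\arg\max_cU_c(\cdot,\epsilon/2)$ is a robust classifier, and it is evaluated by solving $2N+C$ convex programs. Corollary~\ref{cor:gap} shows that no small network may be able to reproduce this robustness in a way that the same verifier can check.

\paragraph{When to expect more than a factor two.}
On Gaussian data we always have $V\ge\|m_0-m_1\|_2$. Up to the additive terms, certified detection therefore reaches at least twice the certified classification radius.

Equality holds exactly when $\Sigma_0\preceq\Sigma_1$ or $\Sigma_1\preceq\Sigma_0$. Indeed, if $\Delta_{01}=0$, then Lemma~\ref{lem:kkt} forces $B=I$ and $\Sigma_0\preceq\Sigma_1$. Conversely, if $\Sigma_0\preceq\Sigma_1$, the objective in~\eqref{eq:V} is at most $\tr[(2I-B-B^{-1})\Sigma_1]\le0$.

Rejection thus helps when each class varies along features on which the other is comparatively rigid. For such data, a detector certified far beyond twice the best certified classification radius need not be suspicious.

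\section{Extensions and Open Problems}

Our separations are asymptotic, and their constants say nothing about CIFAR-10. It would be useful to know whether detectors with convex acceptance regions, as in Theorem~\ref{thm:det}, improve certified accuracy on images.

The $\ell_\infty$ result is weaker than the $\ell_2$ results in two ways. It covers only the triangle relaxation, and its irrelevant features have range $(nN)^{O(L)}$. We do not know whether there is a superpolynomial gap at arbitrary depth for data in $[0,1]^n$ and a constant radius.

Under linear relaxations, we have shown that the reduction from detectors to classifiers fails. The opposite reduction holds for Gaussian classes up to additive terms, but we leave it open for general distributions. Both directions are open for semidefinite verifiers \citep{raghu,sdpcrown}. These constrain second moments of the perturbation, so they escape Lemma~\ref{lem:leaf}.

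\section{Conclusion}

Whether a rejection option helps a certified defense depends on the verifier. Under interval bounds it is worth exactly the factor two that holds for true robustness. Under linear relaxations, a classifier on subgaussian data certifies little beyond half the distance between the class means, while a detector can also exploit the shapes of the classes. This can reduce the size of a certifiable network from exponential to linear.

\end{document}
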